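# On a Model with O(1/ε) Layers that Approximates the Time-Dependent Bound for the Metric Unit Demand Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-dependent formulation of the unit-demand vehicle routing problem has about $Q$ variables per arc, where $Q$ is the vehicle capacity. Its linear programming bound dominates that of the single-commodity flow formulation, which has two. We show that, for nonnegative costs satisfying the triangle inequality, $O(1/\varepsilon)$ variables per arc and $Q$ per client suffice to obtain a fraction $1-\varepsilon$ of the time-dependent bound. For $n\ge Q$ nodes the size falls from $O(Qn^2)$ to $O(n^2/\varepsilon)$. The formulation is explicit and does not depend on the costs.

For asymmetric costs and sufficiently large instances, the order $1/\varepsilon$ is optimal among all models that aggregate the flow equations of each client independently of the costs. For general demands and metric costs, a variant with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ variables per arc attains a fraction $1-\varepsilon$ of the pseudo-polynomial $q$-route bound for capacity $(1+\varepsilon)Q$. An additive version of this result holds for arbitrary costs.

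**Keywords:** Vehicle Routing Problem, Time-dependent Formulations, Layered Graphs, Compact Formulations

## 1. Introduction

An instance of the Capacitated Vehicle Routing Problem (CVRP) consists of a complete directed graph $G=(V,A)$ with $V=\{1,\dots,n\}$, arc costs $c_{ij}$, an integer capacity $Q$, and a demand $d_j\in\{1,\dots,Q\}$ for each client $j\in N=V\setminus\{1\}$. The task is to serve every client once, at minimum cost, by routes that start and end at node 1 (the depot) and carry at most $Q$ units each. In the unit-demand case every $d_j$ equals 1. We call the costs *metric* if they are nonnegative and satisfy the triangle inequality. They need not be symmetric.

Two classical models lie at opposite ends of a trade-off between size and strength. The single-commodity flow model of Gavish and Graves (1978) records the load of an arc in one variable. The time-dependent model, which goes back to Picard and Queyranne (1978), has one variable for each arc and each possible load. For general demands it is the capacity-indexed model of Pessoa, Poggi de Aragão and Uchoa (2008), and its relaxation gives the $q$-route bound of Christofides, Mingozzi and Toth (1981). Godinho, Gouveia, Magnanti, Pesneau and Pires (2007) compared the two models for unit demands and derived inequalities that transfer part of the strength of the large model to the small one. In their experiments with $Q=5$, the simplest of these recovered about 60 percent of the difference between the bounds.

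Later work has pursued this trade-off in several ways. Letchford and Salazar-González (2015) strengthened multi-commodity flow models. Dollevoet, Munari and Spliet (2020) used variables for partial paths, and asked for the strongest model of a given polynomial size. Boland et al. (2017) and Yarkony et al. (2026) merge the states of a layered graph and refine them iteratively. Their final models depend on the costs, and we know of no general bound on their size better than the size of the full graph. Rounding the demands, as in Hassin (1992), leaves about $n/\varepsilon$ load values because the errors add up along a route, so it saves nothing for unit demands. Ashvinkumar (2026) avoids this factor $n$ when approximating constrained shortest paths, by an algorithm for given costs rather than a formulation.

In this paper we show that, for metric costs, almost all the strength of the time-dependent model is available at the size of the flow model.

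- For unit demands and metric costs, a model with $O(1/\varepsilon)$ overlapping layers attains a fraction $1-\varepsilon$ of the time-dependent bound, for all $n$ and $Q$ (Proposition 4.2).
- Any cost-independent aggregation of the time-dependent equations into $R$ equations per client loses a fraction $\Omega(1/R)$ on some asymmetric metric instance, provided $Q$ and $n$ are large enough (Proposition 5.1).
- For arbitrary demands, every fractional solution of a model with $O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$ layers is within $\ell_1$ distance $6\delta n$ of a fractional time-dependent solution for capacity $(1+\varepsilon)Q$ (Proposition 6.1).

As far as we know, no such guarantee was available for a formulation whose number of variables per arc is independent of both $n$ and $Q$.

Several of our tools are known. Testing flow equations against a few functions is the idea behind approximate linear programming (Schweitzer and Seidmann (1985)) and moment relaxations in control (Lasserre et al. (2008)). Fleischer and Skutella (2007) average flows over time shifts, in networks whose number of layers grows with $n$. Faenza et al. (2015) interpret nonnegative factorizations as randomized protocols. Our layers are built from generalized Jackson kernels (see DeVore and Lorentz (1993)), and our lower bound adapts a standard argument on $n$-widths (see Pinkus (1985)).

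Section 2 reviews the two classical models and Section 3 introduces the new one. Section 4 constructs its layers and states the main result. Section 5 gives the lower bound, Section 6 treats general demands and costs, and Section 7 records the limits of the results. The longer proofs are in the Appendix.

## 2. The Single-Commodity and the Time-Dependent Formulations

For a model F, we write $\mathrm F_L$ for its linear programming relaxation and $v(\mathrm F_L)$ for the optimal value of that relaxation. For a quantity $g$ defined on the arcs, $g(V,j)$ and $g(j,V)$ are its sums over the arcs entering and leaving $j$. Every model minimizes $cx$ over binary arc variables subject to

$$x(V,j)=x(j,V)=1\qquad j\in N.\tag{2.1}$$

The single-commodity flow model SCF adds the constraints below, in which $d_1=0$:

$$f(V,j)-f(j,V)=d_j,\qquad f_{j1}=0,\qquad d_jx_{ij}\le f_{ij}\le (Q-d_i)x_{ij}\qquad j\in N,\ i\ne j.\tag{2.2}$$

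Following Godinho et al. (2007), we call the time-dependent model MPQ (modified Picard and Queyranne). We index it by load instead of position. The variable $z_{ij}^q\ge0$ indicates that arc $(i,j)$ is used with $q$ units on board. It exists for $d_j\le q\le Q-d_i$ if $j\in N$, and for $q=0$ if $j=1$. The constraints are (2.1) and

$$x_{ij}=\sum_q z_{ij}^q\qquad (i,j)\in A,\tag{2.3}$$

$$z^q(V,j)=z^{q-d_j}(j,V)\qquad j\in N,\ d_j\le q\le Q.\tag{2.4}$$

Setting $f_{ij}=\sum_q q\,z^q_{ij}$ shows that $\mathrm{MPQ}_L$ implies $\mathrm{SCF}_L$.

A *$Q$-walk* is a closed walk $1,j_1,\dots,j_\ell,1$ through one or more clients whose demands, counted with repetition, total at most $Q$. Clients may repeat, but consecutive clients are distinct. Given nonnegative weights on the $Q$-walks, the *coverage* of a client is its weighted number of visits.

Let $X(Q)$ be the projection of the feasible set of $\mathrm{MPQ}_L$ onto the $x$ variables. By flow decomposition, $X(Q)$ consists of the weighted sums of $Q$-walks in which every coverage is 1. We put $\tau(Q)=\min\{cx:x\in X(Q)\}$, so that $v(\mathrm{MPQ}_L)=\tau(Q)$.

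We address three questions.

**Q1.** Can a number of variables per arc that is independent of $n$ and $Q$ bring the bound arbitrarily close to $\tau(Q)$?

**Q2.** How must this number grow with the accuracy?

**Q3.** What remains true for general demands and costs?

Sections 3 to 5 assume unit demands.

## 3. A Formulation with Soft Layers

A *system of $R$ soft layers* is a family of nonnegative functions $b_1,\dots,b_R$ on $\{0,\dots,Q\}$ with $\sum_l b_l(q)=1$ for every $q$. An arc used with load $q$ belongs to layer $l$ to the extent $b_l(q)$.

Let $y^l_{ij}\ge0$ be the flow on arc $(i,j)$ in layer $l$. For $q=1,\dots,Q$, let $w_j^q\ge0$ indicate that client $j$ is reached with load $q$. The model SL consists of (2.1), (2.2) and

$$x_{ij}=\sum_l y_{ij}^l\qquad (i,j)\in A,\tag{3.1}$$

$$y^l(V,j)=\sum_{q=1}^Q b_l(q)\,w_j^q,\qquad y^l(j,V)=\sum_{q=1}^Q b_l(q-1)\,w_j^q\qquad j\in N,\ l=1,\dots,R.\tag{3.2}$$

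It has $R+2$ variables per arc and $Q$ per client. In the relevant range $Q\le n$, it therefore has $O(Rn^2)$ variables and constraints.

**Proposition 3.1:** For every system of soft layers, SL is a valid formulation of the unit-demand CVRP, and $v(\mathrm{SCF}_L)\le v(\mathrm{SL}_L)\le v(\mathrm{MPQ}_L)$.

*Proof:* SL contains SCF. A solution of $\mathrm{MPQ}_L$ gives a solution of $\mathrm{SL}_L$ with the same $x$ through $y^l_{ij}=\sum_qb_l(q)z^q_{ij}$ and $w_j^q=z^q(V,j)$. □

If each of the $Q+1$ loads has its own layer, then $y$ decomposes into $Q$-walks and $v(\mathrm{SL}_L)=\tau(Q)$. The obvious way to use fewer layers is to take indicator functions of intervals of loads. But then (3.2) lets a vehicle stay inside one interval for any number of clients. We use overlapping layers instead.

## 4. Relating the Linear Programming Relaxations of SL and MPQ

### 4.1 Layers Whose Error Does Not Depend on the Load

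We first count loads modulo an integer $P$. For $e\in\mathbb Z_P$, let $|e|$ be its cyclic distance from 0.

**Proposition 4.1:** Let $P,\nu,p$ be positive integers. For some $R\le2p\nu$ there are nonnegative functions $a_l,b_l$ $(l=1,\dots,R)$ and $K$ on $\mathbb Z_P$ such that:

i) $\sum_lb_l(q)=1$ for every $q$, and $\sum_ta_l(t)=1$ for every $l$;

ii) $\sum_lb_l(q)a_l(t)=K(t-q)$ for all $q$ and $t$;

iii) $K(e)\le\dfrac{4p\nu}{P}\Big(\dfrac{P}{\nu|e|}\Big)^{2p}$ for every $e\neq0$;

iv) for every integer $d$ there is an $R\times R$ matrix $T_d$ with $T_d\,b(q)=b(q-d)$ and $a(t-d)^{\top}T_d=a(t)^{\top}$ for all $q$ and $t$.

Here $a(t)$ and $b(q)$ are the column vectors with entries $a_l(t)$ and $b_l(q)$. If $P<p\nu$, we use one layer for each residue. Otherwise we take $R=2p\nu$ and

$$b_l(q)=\frac1R\,J\Big(\frac qP-\frac lR\Big),\qquad a_l(t)=\frac1P\,J\Big(\frac tP-\frac lR\Big),\qquad J(\xi)=\gamma\Big(\frac{\sin\pi\nu\xi}{\nu\sin\pi\xi}\Big)^{2p},\tag{4.1}$$

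where $\gamma$ is chosen so that $\int_0^1J=1$.

To interpret the proposition, encode a load $q$ as layer $l$ with probability $b_l(q)$, and decode $l$ as a *label* $t$ with probability $a_l(t)$. By ii), the error $t-q$ has the same distribution for every $q$. A vehicle can therefore keep its error when it passes a client. Its label falls by exactly one, modulo $P$, and no error accumulates.

### 4.2 Refining the Layers Near the Ends of a Route

A decoded route may still overshoot the range of loads at its two ends. If one family (4.1) covers the whole range, our analysis pays a logarithmic factor for this (see Section 6). To avoid that factor we divide the loads into blocks that shrink towards both ends. An overshoot in one block is then offset by skipping clients in a neighbouring block.

Let $r=8^m$ with $m\ge2$, and assume $Q\ge r$. Partition $\{0,\dots,Q\}$ into consecutive *blocks* $I_s=[\alpha_s,\beta_s]$, $s=1,\dots,2m+1$, in increasing order. Block $s$ has *level* $k=|s-m-1|$ and parameters

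$$M_s=\frac{Q}{8^k},\qquad h_s=\Big\lfloor\frac{M_s}{64}\Big\rfloor,\qquad \nu_s=\frac r{2^k}.$$

Each block of positive level has $\lfloor M_s\rfloor$ loads, and the middle block has the rest. Thus $M_s/2\le|I_s|\le M_s$ for every $s$.

For block $s$, apply Proposition 4.1 with $P=|I_s|+2h_s$, $\nu=\nu_s$ and $p=2$. Use the resulting functions $b_l$ on $I_s$ and set them to zero elsewhere. Round each vector $b(q)$ to a probability vector by moving every entry up or down to a multiple of $1/(4r^2Q)$. This gives a system of at most $4\sum_s\nu_s\le12r$ soft layers, which we call the *graded system of order $r$*.

Our main result answers Q1.

**Proposition 4.2:** There is an absolute constant $C$ with the following property. For unit demands, every $n$, every $Q\ge r$ and all metric costs, the model SL with the graded system of order $r$ satisfies

$$\Big(1-\frac Cr\Big)\,v(\mathrm{MPQ}_L)\ \le\ v(\mathrm{SL}_L)\ \le\ v(\mathrm{MPQ}_L).$$

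When $Q<r$ we can afford one layer per load, and so we obtain the following.

**Corollary:** For every $\varepsilon\in(0,1)$ and all $Q\le n$, the unit-demand CVRP has a formulation with $O(n^2/\varepsilon)$ variables and constraints whose linear programming bound is at least $(1-\varepsilon)\,v(\mathrm{MPQ}_L)$ for all metric costs. Its constraints are rational and do not depend on the costs.

## 5. A Lower Bound for Aggregated Models

For each client $j$, let $\Phi_j$ be a linear space of real functions on $\{1,\dots,Q\}$. The *aggregated model* AG keeps all the variables of MPQ, together with (2.1) and (2.3), but replaces (2.4) by

$$\sum_{q=1}^Q\varphi(q)\big[z^q(V,j)-z^{q-1}(j,V)\big]=0\qquad j\in N,\ \varphi\in\Phi_j.\tag{5.1}$$

Merging copies of a client in the layered graph is a special case. So is conserving only the first few moments of the load.

**Proposition 5.1:** There is an absolute constant $C$ with the following property. Let $R\ge1$, $Q\ge4R+10$ and $n\ge CR^2Q$, and let every $\Phi_j$ have dimension at most $R$. Then there are asymmetric metric costs with values in $\{0,1\}$ for which $v(\mathrm{MPQ}_L)>0$ and

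$$v(\mathrm{AG}_L)\le\Big(1-\frac1{1400R}\Big)\,v(\mathrm{MPQ}_L).$$

Given $R$ soft layers, let every $\Phi_j$ be spanned by the $R+1$ functions $q\mapsto b_l(q-1)$ and $q\mapsto q$. The substitutions used for Proposition 3.1 then give $v(\mathrm{SL}_L)\le v(\mathrm{AG}_L)$. This answers Q2 for soft layers.

**Corollary:** For unit demands, the least number of soft layers that guarantees $v(\mathrm{SL}_L)\ge(1-\varepsilon)\,v(\mathrm{MPQ}_L)$ for all $n$ and all (possibly asymmetric) metric costs is $\Theta(\min\{Q,1/\varepsilon\})$.

## 6. Generalizing the Model to Arbitrary Demands and Costs

With general demands $Q$ may be exponentially large, so the variables $w$ must be removed as well. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$, and put $Q'=\lfloor(1+\varepsilon)Q\rfloor$ and $h=\lfloor\varepsilon Q/2\rfloor$. Apply Proposition 4.1 once, with

$$P=Q+2h+1,\qquad\nu=\lceil8/\varepsilon\rceil,\qquad p=\lceil\log_2(4\nu/\delta)\rceil.$$

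This gives $R=O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$ layers. Write $y_{ij}\ge0$ for the vector $(y^l_{ij})_l$. The *cyclic layer* model CL consists of (2.1), (2.2), (3.1) and

$$y(j,V)=T_{d_j}\,y(V,j)\qquad j\in N,\tag{6.1}$$

$$\sum_{t=-h}^{-h+d_j-1}a(t)^{\top}y(V,j)\le\frac{\delta d_j}{Q}\qquad j\in N.\tag{6.2}$$

Equation (6.1) subtracts the demand of $j$ from the load. Inequality (6.2) limits the flow whose label wraps around at $j$. The model has $O(Rn^2)$ variables and constraints, whatever the value of $Q$.

Godinho et al. (2007) strengthen MPQ to a model MPQ\* by forbidding an immediate return to the previous client. In our notation the added inequalities are

$$z_{ji}^{q-d_j}\le\sum_{k\ne i}z^q_{kj}\qquad i,j\in N,\ i\ne j,\ d_j\le q\le Q.\tag{6.3}$$

Let $X^*(Q)$ and $\tau^*(Q)$ be the corresponding projection and bound. Let CL\* be CL with the componentwise inequalities

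$$y_{ji}\le T_{d_j}\sum_{k\ne i}y_{kj}\qquad i,j\in N,\ i\neq j.\tag{6.4}$$

The next result answers Q3.

**Proposition 6.1:** For arbitrary demands the following hold.

i) Every $x\in X(Q)$ extends to a solution of $\mathrm{CL}_L$. In particular, CL is a valid formulation.

ii) For every solution of $\mathrm{CL}_L$ there is $x'\in X(Q')$ with $\|x-x'\|_1\le6\delta n$. Hence, for arbitrary costs, $v(\mathrm{CL}_L)\ge\tau(Q')-6\delta n\max|c_{ij}|$.

iii) For metric costs, $v(\mathrm{CL}_L)\ge(1-4\delta)\,\tau(Q')$.

iv) For metric costs, if $\varepsilon<1/4$ and every demand is at most $\varepsilon Q$, then $v(\mathrm{CL}_L)\ge(1-4\delta)(1-4\varepsilon)\,\tau(Q)$.

Statements i), ii) and iii) also hold with CL\*, $X^*$ and $\tau^*$ in place of CL, $X$ and $\tau$.

## 7. Scope of the Results

The constant in Proposition 4.2 is large, and we report no computational tests. The coefficients of CL, unlike those of SL, are in general irrational.

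Proposition 5.1 concerns aggregated models and asymmetric costs. It does not rule out smaller formulations of another kind, or a faster rate for symmetric costs. When some demands exceed $\varepsilon Q$, our guarantee is relative to the enlarged capacity $Q'$.

## Appendix

All constants hidden in $O(\cdot)$ are absolute. We put $\rho_j=c_{1j}+c_{j1}$ and begin with three lemmas on metric costs. The first is the radial bound of Haimovich and Rinnooy Kan (1985).

**Lemma 1:** For metric costs and $x\in X(Q)$, we have $\sum_{j\in N}d_j\rho_j\le Q\,cx$.

*Proof:* A walk through $j$ costs at least $\rho_j$. Hence the sum of $d_j\rho_j$ over the visits of a $Q$-walk is at most $Q$ times its cost. Add these inequalities with the weights of the walks. □

**Lemma 2:** Suppose that the costs are metric, $0<\varepsilon<1/4$, and every demand is at most $\varepsilon Q$. Then $\tau(\lfloor(1+\varepsilon)Q\rfloor)\ge(1-4\varepsilon)\,\tau(Q)$.

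*Proof:* Take a walk whose demand lies in $(Q,(1+\varepsilon)Q]$ and cut its visits into consecutive segments as follows. Start with the shortest available segment of demand at least $\varepsilon Q$. If the client following it equals the client preceding it, extend it by one visit. Repeat, and attach any final remainder of demand below $\varepsilon Q$ to the last segment.

Every segment has demand in $[\varepsilon Q,4\varepsilon Q)$, so the number $k$ of segments exceeds $1/(4\varepsilon)$. Deleting one segment creates no two equal consecutive clients, and leaves a $Q$-walk of no greater cost. Replace the original walk by these $k$ walks, each with $1/(k-1)$ times its weight. Coverages do not change, and the cost grows by a factor of at most $k/(k-1)\le1/(1-4\varepsilon)$. □

**Lemma 3:** For unit demands and metric costs, a weighting of $Q$-walks in which every coverage is at least 1 costs at least $\tau(Q)$.

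*Proof:* Among the weightings with all coverages at least 1 and no greater cost, choose one of least total coverage. Suppose that the largest coverage, attained at client $j$, exceeds 1.

Every visit to $j$ must lie between two visits to a single client. Otherwise we could delete it from a small part of the weight of its walk, discarding that part if no client remains.

If this neighbouring client were always the same client $i$, every walk through $j$ would visit $i$ more often than $j$, contrary to the choice of $j$. So patterns $i,j,i$ and $k,j,k$ occur with $i\ne k$. Take two disjoint portions of weight, small and equal, from the walks containing them. In the first, replace $i,j,i$ by $i,k,i$. In the second, replace $k,j,k$ by $k$.

Both results are $Q$-walks. The cost does not increase, since $c_{ik}+c_{ki}\le c_{ij}+c_{jk}+c_{kj}+c_{ji}$. Only the coverage of $j$ changes, and it decreases. This contradiction shows that all coverages equal 1. □

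### Proof of Proposition 4.1

If $P<p\nu$, let $a_l=b_l$ be the indicator of the residue $l$. Then $K$ is the indicator of 0, and $T_d$ is a permutation matrix.

Otherwise use (4.1). The function $J$ is an even, nonnegative trigonometric polynomial of period 1 and degree $\Delta=p(\nu-1)$. The mean of a trigonometric polynomial over equally spaced points equals its integral whenever the number of points exceeds its degree. Since $\Delta<P$ and $2\Delta<R$, this gives i). It also gives ii), with

$$K(e)=\frac1P\int_0^1J(\xi)\,J\Big(\frac eP-\xi\Big)\,d\xi .$$

Every Fourier coefficient of $J$ has modulus at most 1, so $\gamma=J(0)\le2\Delta+1\le2p\nu$. Let $\|\xi\|$ be the distance from $\xi$ to the nearest integer. As $|\sin\pi\xi|\ge2\|\xi\|$, we have

$$J(\xi)\le2p\nu\,(2\nu\|\xi\|)^{-2p}.$$

In the integral for $K(e)$, at least one of the two arguments is at distance $|e|/(2P)$ or more from the integers. In each of these two cases, bound that factor and integrate the other. Adding the two bounds gives iii).

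For iv), let $W(\xi)=\sum_{|k|\le\Delta}\cos2\pi k\xi$. The same averaging rule gives $\frac1R\sum_lg(l/R)\,W(l/R-\xi)=g(\xi)$ for every trigonometric polynomial $g$ of degree at most $\Delta$. Put

$$(T_d)_{ll'}=\frac1R\,W\Big(\frac{l'-l}R-\frac dP\Big).$$

Summing over $l'$ against $b_{l'}(q)$ gives $b_l(q-d)$. Since $W$ is even, summing over $l$ against $a_l(t-d)$ gives $a_{l'}(t)$. □

### Proof of Proposition 4.2

In block $s$, represent the residues by the integer labels $\alpha_s-h_s,\dots,\beta_s+h_s$. For $q\in I_s$, define a probability distribution on these labels by $\pi_q(t)=\sum_lb_l(q)a_l(t)$. The sum runs over the layers of the block and uses the rounded values $b_l(q)$. If the block has level $k$, define its *margin* as

$$\mu_s=\frac{Q}{2^kr}=\frac{4^kM_s}{r}.$$

**Lemma 4:**

i) If $q-1$ and $q$ lie in the same block, then $t\sim\pi_q$ and $t'\sim\pi_{q-1}$ have a joint distribution with $\Pr[t'\ne t-1]=O(1/(rQ))$.

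ii) Both $\sum_{e>\mu_s}e\,\pi_{\alpha_s}(\alpha_s-e)$ and $\sum_{e>\mu_s}e\,\pi_{\beta_s}(\beta_s+e)$ are $O(M_s/r)$.

*Proof:* First ignore the rounding, so that $\pi_q(t)=K(t-q)$. The period of the block is at most $2M_s$. Proposition 4.1 iii) therefore gives $K(e)\le8\omega^3/|e|^4$, where $\omega=2^{k+1}M_s/r$.

For i), let $t'$ be $t-1$ modulo the period. As integers, $t'\ne t-1$ only if $t=\alpha_s-h_s$. This label is at cyclic distance at least $h_s+1>M_s/64$ from $q$. Since $8^k\le r$, its probability is

$$O\Big(\frac{\omega^3}{M_s^4}\Big)=O\Big(\frac{64^k}{r^3Q}\Big)=O\Big(\frac1{rQ}\Big).$$

For ii), only integers $1\le e\le h_s$ contribute, and for them $|e|=e$. Each sum is at most

$$8\omega^3\sum_{e>\mu_s}e^{-3}\le\frac{16\,\omega^3}{\mu_s^2}=\frac{128\,M_s}{2^kr}.$$

The rounding changes each $\pi_q$ by at most $1/(rQ)$ in $\ell_1$ norm. With a maximal coupling, it adds at most $1/(rQ)$ to the probability in i). It adds at most $h_s/(rQ)$ to the sums in ii). □

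By Proposition 3.1, only the first inequality of Proposition 4.2 needs proof. We may assume that $r$ exceeds any fixed constant. Let $(x,y,w)$ be part of a solution of $\mathrm{SL}_L$. We turn it into slightly overloaded walks that cover every client almost fully.

*Step 1: Decoding.* Put $g_{ij}^{s,t}=\sum_la_l(t)\,y_{ij}^l$, summing over the layers of block $s$. Then $\sum_{s,t}g_{ij}^{s,t}=x_{ij}$ and $\sum_qw_j^q=1$. By (3.2),

$$g^{s,t}(V,j)=\sum_{q:\ q\in I_s}w_j^q\,\pi_q(t),\qquad g^{s,t}(j,V)=\sum_{q:\ q-1\in I_s}w_j^q\,\pi_{q-1}(t).\tag{A.1}$$

Build a network with a source, a sink, and an *entry node* and an *exit node* for every triple $(j,s,t)$ with $j\in N$. Send flow $g^{s,t}_{ij}$, at cost $c_{ij}$, from the exit node $(i,s,t)$ to the entry node $(j,s,t)$. When $i=1$ use the source, and when $j=1$ use the sink.

For each $q=1,\dots,Q$, choose a joint distribution $\Gamma_q$ with marginals $\pi_q$ and $\pi_{q-1}$. If $q$ and $q-1$ share a block, take the one from Lemma 4 i). Otherwise take the product distribution.

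For all $j,q,t,t'$, add an arc of cost zero and flow $w_j^q\,\Gamma_q(t,t')$. It runs from the entry node of $j$ with label $t$ in the block of $q$ to the exit node of $j$ with label $t'$ in the block of $q-1$. By (A.1), flow is conserved. These arcs are of three kinds:

- a *crossing visit* joins two different blocks;
- an *ordinary visit* stays in its block and has $t'=t-1$;
- a *break* stays in its block and has $t'\ne t-1$.

The block and label of a visit are those of its entry node.

Replace each break at $j$ by an arc of cost $c_{j1}$ from its tail to the sink and an arc of cost $c_{1j}$ from the source to its head, both with its flow. The breaks at each client carry flow $O(1/(rQ))$. By Lemma 1, the total cost is now at most

$$cx+O(1/r)\,\tau(Q).\tag{A.2}$$

The pair $(s,t)$ decreases lexicographically at every visit, so the network is acyclic. Decompose the flow into weighted source-sink paths by leaving each node along an arc chosen with probability proportional to its flow. The weight of a path is the product of its arc flows divided by the product of the flows through its inner nodes. The decomposition therefore has the following property.

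**(M)** Given that a path passes through a node, its parts before and after that node are independent. Its entering arc and its leaving arc are each distributed in proportion to the flows.

Each path traces a closed walk through the depot in $G$ with the same cost. Its visits within one block have consecutive decreasing labels.

*Step 2: Shortening the paths.* Fix a path. Let $o_s^-$ be the number of its visits in block $s$ with label below $\alpha_s-\mu_s$, and let $o_s^+$ be the number with label above $\beta_s+\mu_s$. Both are at most $h_s$. Put

$$E_s=o_{s+1}^-+o_{s-1}^+,$$

where terms for nonexistent blocks are zero. Since $M_{s\pm1}\le8M_s$, we have $2E_s\le M_s/2\le|I_s|$.

For each $s$, choose a uniformly random set $Z_s\subseteq I_s$ of size $2E_s$. Erase the ordinary visits of block $s$ whose labels lie in $Z_s$. In the remaining sequence, keep only the first visit of each run of equal clients.

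At most one visit of block $s$ is a crossing visit. So, whether or not $E_s=0$, at most $|I_s|+2\mu_s-E_s$ visits with labels in $[\alpha_s-\mu_s,\beta_s+\mu_s]$ survive in that block. The total number of surviving visits is at most

$$\sum_s\big(|I_s|+2\mu_s-E_s+o_s^-+o_s^+\big)=Q+1+2\sum_s\mu_s+o_1^-+o_{2m+1}^+\le\Big(1+\frac8r\Big)Q.$$

Here we used $\sum_s\mu_s\le3Q/r$, $h_1=h_{2m+1}\le Q/(64r)$ and $Q\ge r$.

Put $Q''=\lfloor(1+8/r)Q\rfloor$. The surviving visits, if there are any, form a $Q''$-walk. By the triangle inequality, it costs no more than the path.

*Step 3: Every client keeps almost all its coverage.* Fix an entry node $e=(j,s,t)$ with positive flow, and condition on the path passing through $e$. We claim that

$$\mathbb E[E_s\mid e]=O(M_s/r).\tag{A.3}$$

We have $o_{s+1}^-=0$ unless the path enters block $s$ by a crossing visit. Condition further on this event and on the head of that visit, which precedes $e$. Crossing visits use product distributions. By (M), the label $t_0$ of the tail therefore has distribution $\pi_{\alpha_{s+1}}$, whatever the later part of the path.

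The visits in block $s+1$ have distinct labels, all at least $t_0$. Hence $o^-_{s+1}$ is zero if $\alpha_{s+1}-t_0\le\mu_{s+1}$, and is at most $\alpha_{s+1}-t_0$ otherwise. Lemma 4 ii) bounds its expectation by $O(M_{s+1}/r)$.

Similarly, $o_{s-1}^+=0$ unless the path leaves block $s$ by a crossing visit. Condition on this event and on the tail of that visit, which is $e$ or follows $e$. The label of the head has distribution $\pi_{\beta_{s-1}}$, and no visit in block $s-1$ has a larger label. Lemma 4 ii) gives expectation $O(M_{s-1}/r)$. This proves (A.3).

A visit at $e$ is lost in Step 2 only if it is erased or the visit immediately before it is erased. In the second case the earlier visit is ordinary, so it lies in block $s$ and has label $t+1$. A loss thus requires $t\in Z_s$ or $t+1\in Z_s$. By (A.3), this has conditional probability at most

$$\frac{4\,\mathbb E[E_s\mid e]}{|I_s|}=O(1/r).$$

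The entry nodes of $j$ carry total flow 1, of which $O(1/(rQ))$ goes to breaks. After averaging over the sets $Z_s$, every client has coverage at least $1-O(1/r)$.

*Step 4: Conclusion.* Scale the weights so that all coverages are at least 1. Lemma 3, applied with capacity $Q''$, and (A.2) give

$$(1-O(1/r))\,\tau(Q'')\le cx+O(1/r)\,\tau(Q).$$

Lemma 2 with $\varepsilon=8/r$ gives $\tau(Q'')\ge(1-32/r)\,\tau(Q)$. Hence $cx\ge(1-O(1/r))\,\tau(Q)$. □

### Proof of Proposition 5.1

Put $D=2R+4$, $H=384D(D+1)$ and $\sigma=\lfloor Q/(D+1)\rfloor\ge2$. Consider the loads $q_k=1+k\sigma$ for $k=1,\dots,D$. They lie between 3 and $Q-1$. Choose any $H$ clients and call them *hubs*.

*An imbalance that (5.1) does not detect.* For a hub $j$, consider the subspace of $\mathbb R^D$ orthogonal to $(1,\dots,1)$, to $(1,2,\dots,D)$ and to every $(\varphi(q_k))_k$ with $\varphi\in\Phi_j$. The orthogonal projection $\Pi_j$ onto this subspace has trace at least $D/2$. Averaging over all sign vectors, we find $\eta\in\{-1,1\}^D$ with

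$$\sum_j\eta^{\top}\Pi_j\eta\ge HD/2.$$

Let $\theta_j=\Pi_j\eta/D$. Its entries sum to zero and $\|\theta_j\|_1\le1$. So $\theta_j=\theta_j^{\rm in}-\theta_j^{\rm out}$ for two probability vectors. Put $U_k=\sum_j\theta_j^{\rm in}(k)$ and $B_k=\sum_j\theta_j^{\rm out}(k)$.

*The instance.* For each $k$, form $\lceil U_k\rceil$ *opening chains* of $Q-q_k$ clients each and $\lceil B_k\rceil$ *closing chains* of $q_k-1$ clients each. We say that these chains have type $k$. The chains are disjoint from each other and from the hubs. Hubs and chain clients are called *active*. There are at most $H+2(H+D)Q=O(R^2Q)$ of them.

Define a strict partial order on the active clients. Each chain is linearly ordered. Every client of an opening chain precedes every hub, and all of these precede every client of a closing chain. There are no other relations.

Let $c_{ij}=1$ if $i$ is active and does not precede $j$, and let $c_{ij}=0$ otherwise. If $c_{ik}=1$ and $c_{ij}=0$, then $i$ precedes $j$, and transitivity forces $c_{jk}=1$. So the costs are metric.

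*A solution of $\mathrm{AG}_L$.* Through each opening chain of type $k$, send flow $\theta_j^{\rm in}(k)/\lceil U_k\rceil$ from the depot to hub $j$, arriving with load $q_k$. Through each closing chain of type $k$, send flow $\theta_j^{\rm out}(k)/\lceil B_k\rceil$ from hub $j$ to the depot, starting with load $q_k-1$. Complete the coverage of each chain with the route that serves that chain alone. Serve the inactive clients individually, at no cost.

Equations (2.4) hold except at the hubs. At hub $j$ the imbalance is $\theta_j$, so (5.1) holds. The cost equals the flow from active clients to the depot, which is at most $H+2D$.

*A lower bound on $\tau(Q)$.* Let $\lambda=\sigma/(24Q)$ and $g_k=\lambda(2k-\eta_k)$. Then

$$\lambda\ge\frac1{48(D+1)},\qquad 0\le g_k\le\frac1{12},\qquad0\le g_{k+1}-g_k\le\frac{\sigma}{6Q}.$$

Give each hub the price $1/3$. Spread the price $1/3-g_k$ evenly over each opening chain of type $k$, and the price $1/3+g_k$ evenly over each closing chain of type $k$. Inactive clients have price zero. Every active client has price at least $1/(6Q)$.

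We claim that a linearly ordered set of at most $Q$ active clients has price at most 1. The set lies in the union of an opening chain of some type $k$, a hub, and a closing chain of some type $k'$. This union has $Q+(k'-k)\sigma$ clients and price $1+g_{k'}-g_k$. If $k'\le k$, that price is at most 1. If $k'>k$, the set omits at least $(k'-k)\sigma$ clients of the union, whose total price is at least $g_{k'}-g_k$. The claim follows.

The active visits of a $Q$-walk split into maximal increasing runs of consecutive visits, and each run is followed by an arc of cost 1. Hence every $Q$-walk costs at least the total price of its visits. So $\tau(Q)$ is at least the sum of all prices, and

$$\tau(Q)\ge\frac H3+\sum_kU_k\Big(\frac13-g_k\Big)+\sum_kB_k\Big(\frac13+g_k\Big)=H+\frac\lambda D\sum_j\eta^{\top}\Pi_j\eta\ge H+4D.$$

Finally,

$$\frac{H+2D}{H+4D}=1-\frac1{384R+962}\le1-\frac1{1400R}.\qquad\square$$

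### Proof of Proposition 6.1

Represent the residues by the labels $-h,\dots,Q+h$. The choice of $\nu$ gives $\nu(h+1)\ge2P$. By Proposition 4.1 iii),

$$K(e)\le\frac{4p\nu}{P}\,4^{-p}\le\frac\delta Q\qquad\text{whenever }|e|\ge h+1.\tag{A.4}$$

i) Given a solution of $\mathrm{MPQ}_L$, put $y_{ij}=\sum_qb(q)z^q_{ij}$. Equation (6.1) follows from (2.4) and Proposition 4.1 iv). The left side of (6.2) equals

$$\sum_{q=d_j}^Qz^q(V,j)\sum_{t=-h}^{-h+d_j-1}K(t-q).$$

Here $h+1\le q-t\le P-(h+1)$, so (A.4) gives (6.2). Since CL contains SCF, it is a valid formulation.

ii) Given a solution of $\mathrm{CL}_L$, put $g_{ij}^t=a(t)^{\top}y_{ij}\ge0$. Then $\sum_tg_{ij}^t=x_{ij}$. By (6.1) and Proposition 4.1 iv),

$$g^{t-d_j}(j,V)=g^t(V,j),$$

with labels taken modulo $P$. For each $j$ and $t$, pair this incoming flow with this outgoing flow. Then $g$ decomposes into weighted walks from depot to depot and closed walks that avoid the depot.

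Say that a visit to $j$ *wraps* if its entering label is below $-h+d_j$. By (6.2), the wrapping visits to $j$ have total weight at most $\delta d_j/Q$. At any other visit, the integer label falls by exactly $d_j$. Consequently every closed walk that avoids the depot has a wrapping visit, and a run of consecutive non-wrapping visits has demand at most $Q+2h\le Q'$.

Whenever an arc $(i,j)$ between two clients is adjacent to a wrapping visit, replace it by $(i,1)$ and $(1,j)$. Every wrapping visit becomes a route with one client, and every maximal run of other visits becomes a $Q'$-walk. Coverages are unchanged, so the resulting vector $x'$ lies in $X(Q')$. Each wrapping visit causes at most two replacements, and each replacement changes three arcs. Thus

$$\|x-x'\|_1\le6\sum_j\frac{\delta d_j}{Q}\le6\delta n.$$

iii) For metric costs, replacing $(i,j)$ adds at most $\min\{\rho_i,\rho_j\}$ to the cost. Lemma 1, applied to $x'$ with $Q'\le2Q$, gives

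$$cx'\le cx+\frac{2\delta}Q\sum_jd_j\rho_j\le cx+4\delta\,cx'.$$

Hence $cx\ge(1-4\delta)\,cx'\ge(1-4\delta)\,\tau(Q')$.

iv) Combine iii) with Lemma 2.

It remains to treat CL\*. Multiplying (6.3) by $b(q-d_j)$ and summing over $q$ gives (6.4), which proves i).

Conversely, multiplying (6.4) by $a(t-d_j)^{\top}$ gives $g_{ji}^{t-d_j}\le\sum_{k\ne i}g^t_{kj}$. These are Hall's conditions for pairing the flows at $(j,t)$ so that no flow arriving from a client returns directly to that client. No other conditions arise, because a set of two or more outgoing arcs, or the arc to the depot, can receive flow from every incoming arc.

With this pairing, no walk contains a pattern $i,j,i$ of clients, and the replacements create none. Such walks satisfy (6.3), so $x'\in X^*(Q')$. The estimates in ii) and iii) are unchanged. □
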